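# Minimisation of Planar Spatial Models in o(n log n) Time via Queue Layouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial properties of an image can be checked on its minimal model modulo Compatible-Path (CoPa) bisimilarity. This model is computed by partition refinement, in time O(N log N) for N pixels. We show that partition refinement needs Ω(N log N) moves already for images with five colours, and that this bound can nevertheless be beaten. We give a deterministic word-RAM algorithm that minimises any finite symmetric closure model with a planar underlying graph in time O(N + r log r / log log r), where N is the number of points and r the number of monochromatic regions. The same bound holds for all two-dimensional images with 4-adjacency, and for all well-composed ones with 8-adjacency, whatever the number of colours and the sizes of the regions. The algorithm also performs colour refinement on planar graphs with n vertices in time O(n log n / log log n). It uses a queue layout to pass a split from one class to the next for many vertices at once. Linear time, and 8-adjacency without well-composedness, remain open.

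## 1. Introduction

A spatial model checker takes a digital image and a formula of a spatial logic, and marks the pixels where the formula holds [CLLM16, BCLM19]. The image is viewed as a symmetric closure model, that is, as an undirected graph of coloured pixels. Formulas built from conditional reachability cannot tell CoPa-bisimilar pixels apart. They can therefore be evaluated on the quotient of the image, its *minimal model*.

Ciancia, Groote, Latella, Massink and de Vink [CGL+26] obtain this quotient by translating the image into a labelled transition system (LTS) and reducing it modulo branching bisimilarity. In their largest experiment the reduction takes about 52 seconds, against about 4 seconds for checking the unreduced image. So the cost of minimisation decides when the approach pays off. Their timings grow roughly linearly with the number N of pixels, but the guarantee is O(N log N), inherited from partition refinement [Hop71, CC82, PT87, JGKW20]. This paper asks whether the logarithmic factor is necessary for inputs as special as planar pictures.

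**Theoretical contribution.** We show that the factor is necessary for partition refinement (Proposition 3.4), but not for the problem. Given a coloured undirected graph with n vertices and a queue layout with a bounded number of queues, bisimilarity can be computed on a word RAM in time O(n log n / log log n) (Theorem 4.2). The same holds for its counting variant, known as colour refinement. For planar graphs the layout can be found in linear time, so the bound holds for all of them, without any restriction on degrees or colours (Theorem 5.3).

The algorithm rests on two observations. First, in a queue layout the edges between any two vertex sets form a bounded number of monotone sequences, so they can be described by a string over a fixed alphabet. Second, in an undirected graph stability forces the edges between two classes to meet every vertex of both classes, so this string is short. A balanced split can then be passed on by table lookup. A vertex is processed individually only when its class has shrunk by a power of log n, instead of by a factor of two.

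**Consequences for images.** A two-dimensional image with N pixels and r regions can be minimised in time O(N + r log r / log log r), provided that 4-adjacency is used or the image is well-composed (Theorem 5.4). We do not reach linear time, and we do not cover 8-adjacency images that are not well-composed. The gain is asymptotic, and no practical speed-up is claimed.

**Related work.** The O(m log n) bound for graphs with m edges is due to Hopcroft [Hop71] for automata, to Cardon and Crochemore [CC82] for colour refinement, and to Paige and Tarjan [PT87] for bisimilarity. Our algorithm builds on the last of these and takes over its compound blocks and counters.

Matching lower bounds for algorithms based on partition refinement were proved by Berkholz, Bonsma and Grohe [BBG17] and by Groote, Martens and de Vink [GMV23]. Proposition 3.4 transfers such a bound to images. It follows the use of cyclic words with few factors in [CRS08, GMV23]. These bounds charge for every vertex or edge involved in a split, and our algorithm escapes them by handling many in one instruction.

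Linear time is known for a single function [PTB85] and for acyclic transition systems [DPP04]. Isomorphism of planar graphs also takes linear time [HW74], but the classes of bisimilarity and of colour refinement can be much coarser than the orbits of the automorphism group. We know of no earlier o(n log n) bound for either problem on planar graphs.

Queue layouts were introduced by Heath, Leighton and Rosenberg [HLR92]. Dujmović et al. [DJM+20] proved that planar graphs need only a bounded number of queues, and Bose, Morin and Odak [BMO22] computed the underlying decomposition in linear time. Table lookup on packed data goes back to [ADKF70], and the use of linear layouts to encode planar graphs in few bits to Jacobson [Jac89].

The paper is organised as follows. Section 2 fixes notation. Section 3 relates CoPa-bisimilarity to stable partitions and proves the lower bound. Section 4 presents the algorithm and its analysis. Section 5 applies it to planar models and to images, and Section 6 concludes.

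## 2. Preliminaries

Graphs are finite, simple and undirected. An edge {x, y} gives two *arcs* (x, y) and (y, x). The arc (x, y) has *tail* x and *head* y. We write d(y, S) for the number of neighbours of y in a vertex set S. Logarithms are binary, and log log r is read as 1 for r < 4.

**Definition 2.1 (Model).** A finite symmetric closure model, *model* for short, is identified with a vertex-coloured graph. The edges generate the closure operator, and the colour of a point stands for the set of proposition letters it satisfies. A model is *planar* if its graph is.

**Definition 2.2 (Region graph).** A *region* of a model is a maximal connected set of points of one colour. The *region graph* has the regions as its coloured vertices. Two distinct regions are adjacent if they contain adjacent points.

**Definition 2.3 (Image).** An *image* is a rectangular array of coloured pixels. Under *4-adjacency*, pixels are adjacent if they share a side. Under *8-adjacency*, sharing a corner suffices. An image is *well-composed* [Lat95] if, whenever two diagonally opposite pixels of a 2 × 2 square have the same colour, a third pixel of the square has that colour too.

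We use the standard word RAM. For an input of size n, words have Θ(log n) bits, and arithmetic, shifts, Boolean operations and memory access take constant time. Colours are integers of O(log n) bits, so they can be renumbered in linear time by radix sort.

## 3. CoPa-Bisimilarity and Partition Refinement

We treat bisimilarity and colour refinement together. Throughout, κ is one of the two functions κ∃(i) = min(i, 1) and κ#(i) = i.

**Definition 3.1 (Stability).** A vertex set B is *stable for* a vertex set S if κ(d(y, S)) is the same for all y ∈ B. A partition of a coloured graph is *stable* if its classes are monochromatic and each class is stable for each class.

The coarsest stable partition is bisimilarity when κ = κ∃, and the outcome of colour refinement when κ = κ#. In both cases a class of a stable partition is also stable for every union of classes.

In [CGL+26] a model is encoded as an LTS on its points. Each point carries a loop for every letter it satisfies. An arc is labelled τ if its ends have the same colour, and `ch` otherwise. Two points are CoPa-bisimilar if and only if they are branching bisimilar in this LTS [CGL+26, Theorem 4.7], and the reader may take this as the definition. The minimal model is the quotient by this equivalence [CGL+26, Theorem 3.5].

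**Lemma 3.2.** Two points of a model are CoPa-bisimilar if and only if their regions are bisimilar in the region graph.

*Proof.* Contracting the strongly connected components of the τ-transitions preserves branching bisimilarity [GV90]. By symmetry, these components are the regions. After the contraction no τ-transitions remain, so branching and strong bisimilarity agree. The loops record the colours, and the `ch`-transitions are the arcs of the region graph. ∎

The following cost measure is that of [GMV23].

**Definition 3.3 (Refinement sequence).** A *refinement sequence* is a sequence P₀, P₁, … of successively strictly finer partitions that starts with the colour classes and ends with the coarsest stable partition. Step t may separate y from y′ only if κ(d(y, S)) ≠ κ(d(y′, S)) for some S ∈ Pₜ₋₁. Splitting a class costs its size minus the size of its largest part. The *cost* of the sequence is the total cost of its splits.

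**Proposition 3.4.** For infinitely many N there is a well-composed image with N pixels and five colours such that every refinement sequence of its region graph costs Ω(N log N). This holds for both adjacencies and both choices of κ.

*Proof.* Let μ be the substitution 0 ↦ 01, 1 ↦ 10. For k ≥ 6 put ℓ = 2ᵏ and s = μᵏ(0), read cyclically. Take a wheel with rim v₀, …, v₃ₗ₋₁. Give v₃ᵢ the colour sᵢ, v₃ᵢ₊₁ the colour 2, v₃ᵢ₊₂ the colour 3, and the hub the colour 4.

This wheel is the region graph of a well-composed image with 3 rows and 3ℓ/2 + 3 columns. The middle row without its two end pixels is the hub. The five other pixels of the first two columns form one rim region, and so do those of the last two columns. Every remaining pixel is a rim region of its own.

The coarsest stable partition is discrete. Indeed, the colours fix a direction along the rim, so two distinct equivalent rim vertices would yield a non-trivial rotation that preserves s. Some power of it would be the half turn. But the two halves of s are complementary.

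For t ≥ 1, write v ≡ₜ v′ if the rim segments of radius t around v and v′ carry the same colours. By induction on t, such vertices lie in one class of Pₜ.

Let t ≤ ℓ/32 and choose j with t ≤ 2ʲ < 2t. A segment of radius t contains at most t letters of s. These lie inside μʲ(ab) for two letters a and b. Now μᵏ⁻ʲ(0) is a concatenation of 2ᵏ⁻ʲ⁻³ words μ³(0) or μ³(1), each of which contains every word of length two. Hence every class of ≡ₜ has at least ℓ/(16t) ≥ 2 members.

It follows that the sequence has more than ℓ/32 steps, and that step t ≤ ℓ/32 costs at least ℓ/(16t). The sum is Ω(ℓ log ℓ). ∎

## 4. From Queue Layouts to Packed Refinement

**Definition 4.1 (Layout).** A *layout with q lanes* of a graph consists of a linear order on the vertices and a partition of the arcs into q *lanes*. For any two arcs (x, y) and (x′, y′) in the same lane, x < x′ must imply y ≤ y′.

The condition is symmetric in tails and heads. So the reverse of a lane is again a lane, and a lane sorted by (tail, head) is also sorted by (head, tail). Along this order the sum of the two positions increases strictly. Hence the graph has at most 2qn arcs.

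A queue layout with k queues is a vertex order with a partition of the edges into k sets without nested edges. Separating forward from backward arcs turns it into a layout with 2k lanes.

**Theorem 4.2.** Fix q. Given a coloured graph with n vertices and a layout with q lanes, the coarsest stable partition can be computed deterministically on a word RAM in time O(n log n / log log n), for κ∃ as well as for κ#.

The proof occupies the rest of this section. Put

T = ⌊(log n)^{1/6}⌋ and L = T⁴.

We may assume that n is large, and in particular that T ≥ 3. Constants may depend on q. "Sorted" always refers to the order of the layout.

### 4.1. The algorithm

The algorithm keeps three partitions of the vertices, into *blocks*, *cells* and *groups*. Every block lies in a cell, and every cell lies in a group.

A group can lose vertices but never gains any. Let n_X be the size of group X at its creation. Put t_X = T if n_X ≥ L, and t_X = 2 otherwise. A block in X is *large* if it has more than n_X/t_X vertices, and *small* otherwise.

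To *detach* a block B from its cell C means the following. The cell C is replaced by the cells B and C∖B, where the latter is dropped if empty. Then every block is split according to the *key*

(κ(d(y, B)), κ(d(y, C∖B)))

of its vertices y.

Initially the whole vertex set is one group and one cell. The initial blocks are determined by the colour and by κ of the degree. The algorithm then repeats the first applicable rule below, and stops when neither applies.

- **Sparse step.** If there is a small block B, make B a new group and detach it from its cell.
- **Dense step.** If some cell contains two blocks, detach one of them. The groups do not change.

**Lemma 4.3.** Between steps, every block is stable for every cell. If the algorithm stops, the blocks form the coarsest stable partition.

*Proof.* The first claim holds initially. Detaching establishes it for the two new cells, and splitting a block preserves it for the others. When the algorithm stops, the cells are the blocks, so the blocks form a stable partition.

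Let P be any stable partition. We show by induction that every block is a union of classes of P. This is true initially. If it is true before B is detached from C, then B and C∖B are such unions. The key is then constant on each class of P, so no class is split. ∎

**Lemma 4.4.**

1. Every vertex belongs to O(log n / log log n) groups during the run.
2. Every group X undergoes fewer than T dense steps, and none if n_X < L.

In particular, the algorithm stops.

*Proof.* (1) A group split off from X has at most n_X/t_X vertices. So a vertex changes group at most log n / log T times while its group has initial size at least L, and at most log L times afterwards.

(2) At a dense step all blocks are large, so both new cells have more than n_X/t_X vertices. The dense steps in X arrange its cells in a binary tree. The leaves of this tree, each taken at the moment of its creation, are pairwise disjoint. So there are fewer than t_X leaves. ∎

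### 4.2. Representation

A *field* holds an integer between 0 and 2T and has O(log T) bits. A *packed array* stores fields consecutively. Any O(LT) fields take O(T⁵ log T) = o(log n) bits. So that many consecutive fields can be read or written in constant time. Moreover, each of the finitely many simple functions of such data used below can be tabulated in advance in time O(n).

In particular, consider one or two packed arrays of length k. In time O(k/L + 1) we can count or overwrite the positions that hold prescribed values. We can also list these positions in order, at an extra constant cost for each. We call such an operation a *scan*.

**Groups and blocks.** A group X has a *roster*, the sorted array of its n_X initial members. Every vertex knows its group and its position in the roster. The cells of X have numbers in {1, …, T}. In a dense step the detached block receives an unused number, which exists by Lemma 4.4.

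Every block has a record with its size and its cell. Large and small blocks are stored differently.

- A large block of X has a *name* in {1, …, 2t_X}. A table leads from names to records, and unused names are kept in a list. A packed array A_X holds, for each roster position, the name of the large block containing that vertex. It holds 0 if the vertex is in a small block or has left X.
- A small block is a sorted doubly linked list whose members point to its record.

Thus the block and the cell of a vertex can be found in constant time. We also keep a list of the blocks of each cell, a list of the small blocks, and a list of the cells with several blocks. These select the next step in constant time.

We say that a vertex is *demoted* when it passes from a large block into a small one. This happens at most once in each group to which it belongs. The time bounds below do not include a constant cost per demotion, which is added at the end.

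**Bunches.** Let X and Y be groups, possibly equal. The *bunch* (X, Y) consists of the arcs from X to Y at the moment when the younger of the two is created. Only non-empty bunches are stored. A bunch is a fixed list of arcs sorted by (head, tail), together with the roster positions of their ends.

An arc of the bunch is *live* as long as its tail is in X and its head is in Y. Since groups only shrink, every current arc from X to Y is a live arc of (X, Y). A bunch is *live* if it has a live arc. Every bunch counts its live arcs, and every group X lists its live bunches (X, Y).

**Counters.** For each of its heads y, the bunch (X, Y) has T counters. As long as y is in Y, counter i equals the number of neighbours of y in cell i of X.

A head is *light* if it has fewer than T arcs in the bunch, and *heavy* otherwise. The counters of the light heads are stored, head after head, in one packed array. A heavy head has an ordinary array of T integers. Every arc points to the bunch in which it is live and to the counters of its head there.

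Given its sorted list of b arcs, a bunch can be set up in time O(b). The counters of a light head fit in one word, and a heavy head has at least T arcs to pay for its array.

The next lemma is where we use that the graph is undirected.

**Lemma 4.5.** At the start of a dense step, a live bunch (X, Y) with b arcs satisfies n_X < Tb and n_Y < Tb.

*Proof.* Let (x, y) be a live arc. The block of y is stable for the cell of x, so each of its vertices has a neighbour in X. All blocks are large, so b > n_Y/T. Likewise, the block of x is stable for the cell of y. Each of its vertices has a neighbour in Y, so b > n_X/T. ∎

### 4.3. Sparse steps

**Lemma 4.6.** Let R be a sorted list of vertices, each with a value in {0, …, n}. In time O(|R| + 1), apart from demotions, all blocks can be split according to these values. The vertices of a block that are not in R form a part of their own.

*Proof.* Distribute R over the blocks it meets. Within each block, distribute it over the values, using one array of length n + 1 that is cleared after use. Both distributions preserve the order. So every part contained in R is obtained as a sorted list.

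For a small block, unlink the listed vertices and make each part a new small block. The rest of the old list stays sorted.

Let Z be a large block of a group Y. Each listed part either receives an unused name or becomes a small block, and A_Y is updated vertex by vertex. There are enough names, because Y has fewer than t_Y large blocks. If the unlisted rest of Z is large, it keeps the name of Z. If not, we list it and clear its fields by a scan of A_Y, and release the name.

That scan costs O(n_Y/L + 1), which is O(|Z|) because Z was large. In this case every vertex of Z is in R or is demoted, so the cost is covered. ∎

For a vertex set B, let vol(B) be |B| plus the sum of the degrees in B.

**Lemma 4.7.** A sparse step on a block B takes time O(vol(B)), apart from demotions.

*Proof.* By a radix sort at the start of the run, the arcs entering each vertex are sorted by tail, and the arcs leaving it are sorted by lane and head.

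Traverse the sorted list B. This yields the arcs entering B in (head, tail) order. For each lane it also yields the arcs leaving B in (tail, head) order, which is (head, tail) order as well. Merge these q lists. No further sorting is needed.

Let C be the cell of B. For each head y in the merged list, count d(y, B) and subtract it from the counter of y for C. The result is d(y, C∖B).

Next create the group B, with one cell and one large block. All arcs entering or leaving B cease to be live in their old bunches. Distribute them, in order, over the new bunches, and set up the counters by looking up the cell of each tail.

Finally apply Lemma 4.6 to the sorted list of the heads y. For κ∃ use the value min(d(y, C∖B), 1), and for κ# use d(y, B). Every block was stable for C, so this is exactly the split by keys. ∎

### 4.4. Dense steps

Let B be a block in cell C of group X, to be detached in a dense step. We cannot afford to visit the arcs leaving B one at a time. Instead, every live bunch (X, Y) is traversed by a small program, its *script*.

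The script operates on an accumulator a and on q cursors into A_X, one for each lane. Initially a = 0 and all cursors are at the first position. There are five kinds of instruction.

- `move`(λ) advances cursor λ by one position.
- `add`(λ) increments a if the field under cursor λ is the name of B.
- `light` and `heavy` deal with the next head of that kind. They set its counter for the new cell B to a and subtract a from its counter for C. They then append its *short key* to a packed output array and reset a.
- `none` appends the short key 0.

For κ∃, the short key is the key itself, encoded in {0, 1, 2, 3} with (0, 0) encoded as 0. For κ#, it is min(a, T).

The script goes through the roster of Y in order. At a vertex y it takes the arcs (x, y) of the bunch in order. For an arc in lane λ, it moves cursor λ to the position of x and issues `add`(λ). After these arcs it issues `light`, `heavy` or `none`, according to whether y is a light head, a heavy head or no head.

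By Definition 4.1, no cursor ever has to move backwards. So a bunch with b arcs has a script of at most q·n_X + b + n_Y instructions, over an alphabet of constant size. The sequence of instructions does not depend on B or C.

**Example 4.8.** Let the rosters be x₁, …, x₄ and y₁, y₂, y₃. Let the bunch consist of (x₁, y₁), (x₂, y₁), (x₂, y₃) and (x₄, y₃), all in one lane. Its script is

`add move add light none add move move add light`.

For B = {x₁, x₂}, the accumulator is 2 at y₁ and 1 at y₃.

A tail that has left X has field 0 and is not counted. So for every y still in Y the script computes a = d(y, B) and updates the counters correctly. The counters of a head that has left Y are no longer decreased in sparse steps. They only overestimate, so they stay in range. The short key of such a head is ignored, because its field in A_Y is 0.

**Lemma 4.9.** The script of a bunch with b arcs can be built in time O(b) when it is first needed. Given the scripts, a dense step in X takes time O(1 + Σ b/T), apart from demotions. The sum ranges over the live bunches (X, Y), and b is the number of arcs of the bunch.

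*Proof.* Fix such a bunch. By Lemma 4.5 its script has length O(Tb). Lemma 4.4 gives n_X ≥ L, and hence b > T³.

*Building the script.* The script consists of O(b) runs of equal instructions, which can be read off from the list of arcs. Runs are written L instructions at a time. This takes time O(b + Tb/L) = O(b).

We cut the script into *chunks* of at most L instructions. The `move` and `add` instructions for a heavy head get chunks of their own, and the `heavy` instructions are kept outside the chunks. There are at most b/T heavy heads. So there are O(Tb/L + b/T + 1) = O(b/T) chunks.

*Running the script.* The effect of a chunk depends only on the following data:

- its instructions;
- at most L + 1 consecutive fields of A_X for each cursor;
- at most LT consecutive counter fields;
- the name of B, two cell numbers and the accumulator.

Outside the chunks of heavy heads, the accumulator is less than T. For a chunk of a heavy head we start from 0 and add the result to a. In both cases the data amount to O(LT) fields. So one table lookup gives the new counters, the short keys, the new accumulator and the displacement of each cursor. The `heavy` instructions are executed directly. The whole run takes time O(b/T).

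For κ#, we also collect a sorted list R of the heads still in Y with a ≥ T, each with its value a. These heads are heavy, so |R| ≤ b/T.

We run the scripts of all live bunches (X, Y) before splitting any block. Thus A_X does not change while it is being read.

*Splitting the blocks of Y.* All blocks of Y are large. For each name in use and each short key, one scan of A_Y and the output array counts the vertices with that name and that short key. If there are any, they form a new block. A second scan writes its name into a fresh copy of A_Y if it is large, and lists its vertices if it is small. The listed vertices are demoted.

There are O(T²) scans, and n_Y < Tb. So the time is

O(T²(Tb/L + 1)) = O(b/T + T²) = O(b/T).

For κ∃ this is the split by keys. For κ# we complete it by applying Lemma 4.6 to R. Splitting by d(y, B) suffices there, because every block was stable for C.

In a group Y without a live bunch (X, Y), all keys are (0, 0), and nothing has to be done. ∎

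*Proof of Theorem 4.2.* Correctness and termination are Lemmas 4.3 and 4.4. The tables, the sorted adjacency lists and the initial group with its bunch take time O(n). The initial blocks are obtained by two applications of Lemma 4.6.

Let M be the sum of vol(X) over all groups X, each taken at its creation. The graph has O(n) arcs, so Lemma 4.4(1) gives M = O(n log n / log log n).

The sparse steps take time O(M) by Lemma 4.7, and there are at most M demotions. Every arc of a bunch is incident with the younger of its two groups, so the sizes of all bunches add up to O(M). By Lemma 4.4(2), a bunch with b arcs takes part in fewer than T dense steps. By Lemma 4.9, these cost O(b) in total for that bunch, script included. Finally, the number of dense steps in a group X is at most n_X. So the whole run takes time O(M). ∎

## 5. Minimisation of Planar Models and Digital Images

### 5.1. Layouts of planar graphs

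We use the product structure theorem [DJM+20] in its linear-time form [BMO22].

**Theorem 5.1.** Given a planar graph with n vertices, one can compute in time O(n) a graph H of treewidth at most 3 and an injective map

v ↦ (ρ(v), h(v), ι(v)) ∈ {0, …, n} × V(H) × {1, 2, 3}

with the following property. For every edge {u, v} we have |ρ(u) − ρ(v)| ≤ 1, and h(u) and h(v) are equal or adjacent. ∎

The construction in the next lemma is that of [DMW05, DJM+20]. We recall it in terms of lanes to make its running time explicit.

**Lemma 5.2.** There is a constant q such that a layout with q lanes of any planar graph can be computed in linear time.

*Proof.* Extend H in linear time to a chordal graph with cliques of size at most 4 [Bod96]. We first lay out such graphs, by induction on the clique size. Graphs without edges are trivial, and components can be placed one after the other.

In a connected chordal graph, take the breadth-first layers, and call the components of the layers *nodes*. Every node has smaller clique size than the graph. Its neighbours in the previous layer form a clique, its *parent clique* [KP08]. So the nodes form a tree.

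Lay out each node recursively, and write each parent clique as an increasing tuple. Arrange the nodes in breadth-first order of the tree, with the children of a node sorted lexicographically by parent clique. Arcs inside nodes keep their lanes.

The *type* of a parent clique records its size and the lanes of all its arcs. Let u and u′ be two cliques of the same type in one node. If uᵢ < u′ᵢ for some i, then uⱼ ≤ u′ⱼ for all j, so u precedes u′ lexicographically. Hence, for a fixed type and a fixed i, the arcs from the i-th vertices of parent cliques into their child nodes form a lane. So do their reverses. This adds a bounded number of lanes, and radix sort makes the time linear.

Now order the vertices of the planar graph lexicographically by (ρ, h, ι). The lane of an arc (u, v) is determined by ρ(v) − ρ(u), by ι(u) and ι(v), and by the lane of (h(u), h(v)), with a special value if h(u) = h(v).

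Take two arcs (u, v) and (u′, v′) in one lane, with u < u′. If ρ(u) < ρ(u′), then ρ(v) < ρ(v′). Otherwise ρ(v) = ρ(v′) and h(u) < h(u′), so h(v) ≤ h(v′). In both cases v ≤ v′. ∎

**Theorem 5.3.** The following can be computed deterministically on a word RAM.

1. Bisimilarity and the colour refinement partition of a coloured planar undirected graph with n vertices, in time O(n log n / log log n).
2. The minimal model modulo CoPa-bisimilarity of a planar symmetric closure model with N points and r regions, together with the class of every point, in time O(N + r log r / log log r).

*Proof.* Part (1) combines Lemma 5.2 and Theorem 4.2.

For part (2), compute the regions by graph search, and the region graph by radix sorting the edges. This takes time O(N). The region graph arises by contracting edges, so it is planar. Apply part (1) to it. By Lemma 3.2 this gives the CoPa-class of every point. One more radix sort gives the edges of the quotient. ∎

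Every proper minor-closed class of graphs has bounded queue number [DJM+20]. So part (1) extends to all such classes, provided that a queue layout with a bounded number of queues is supplied with the input.

### 5.2. Images

**Theorem 5.4.** Consider a two-dimensional image with N pixels and r regions. Suppose that it is taken with 4-adjacency, or that it is well-composed and taken with 8-adjacency. Then its minimal model modulo CoPa-bisimilarity, and the class of every pixel, can be computed deterministically on a word RAM in time

O(N + r log r / log log r).

*Proof.* With 4-adjacency the model is planar, and Theorem 5.3 applies. The same holds if the image has a single row or column. So consider any other well-composed image, with 8-adjacency. Its region graph need not be planar, but we can still find a layout.

Take the 4-adjacency graph. Add a *centre* to every 2 × 2 square, joined to the four pixels of the square. This graph is planar. By well-composedness every region is connected under 4-adjacency, so contracting the regions gives a planar graph F. Compute a layout of F by Lemma 5.2.

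Two regions are adjacent if and only if some centre is adjacent to both in F. Assign every arc (u, v) of the region graph to such a centre z. Number the at most 12 arcs assigned to each centre. Let the lane of (u, v) be determined by its number and by the lanes of (u, z) and (z, v) in F. Order the regions as in F.

Take two arcs (u, v) and (u′, v′) in one lane, with u < u′ and with centres z and z′. They have the same number, so z ≠ z′. The lane of (u, z) and (u′, z′) then gives z < z′. The lane of (z, v) and (z′, v′) gives v ≤ v′.

So we obtain in time O(N) a layout of the region graph with a bounded number of lanes. Theorem 4.2 and Lemma 3.2 complete the proof. ∎

The images of Proposition 3.4 satisfy both hypotheses. On them, every refinement sequence costs Ω(N log N), whereas Theorem 5.4 needs time O(N log N / log log N).

## 6. Conclusions and Future Work

The N log N cost of partition refinement occurs already for simple images, but it is not the complexity of minimising them on a word RAM. For planar symmetric models, and for the two classes of images above, a factor log log N can be saved regardless of the colours and the regions. The same saving applies to colour refinement on planar graphs.

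Three questions remain. The first is whether linear time is possible. The bottleneck is the sparse steps, whose vertices are too scattered to share machine words.

The second concerns 8-adjacency in general. Thin diagonal lines can then cross without being cut, so region graphs can contain arbitrarily large complete bipartite graphs. No bounded number of lanes suffices for those.

The third is whether the result extends to planar directed transition systems under ordinary, forward bisimilarity. There a large class can have a very small class of predecessors, so Lemma 4.5 fails.
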